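# All VCG Payments for Convex Allocation from Polylogarithmically Many Newton Solves

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Vickrey–Clarke–Groves (VCG) mechanism pays each of $N$ agents according to the optimum that would be reached without it, so a direct implementation solves $N+1$ problems. Nisan and Ronen asked whether this overhead can be avoided. We show that it can for nonlinear convex allocation, up to a factor $1-\epsilon$ in every agent's surplus. Our starting point is the Newton correction used to remove a client in decentralized unlearning. Its second-order residual need not be small in our setting, but it is nearly sparse, so all removals can be simulated from shared sketches. For smooth, strongly convex costs with Lipschitz Hessians and bounded surpluses, under arbitrary linear constraints, $\mathrm{poly}(\log N/\epsilon)$ solves of one linear system give all payments. For flows on $m$ edges we need neither Hessian regularity nor a surplus bound. There the running time is $m(\kappa\log m)^{O(\sqrt\kappa\log(\kappa/\epsilon))}$ for polynomially bounded weights, where $\kappa$ bounds the curvature ratio of each cost. Reductions from triangle detection indicate that $1/\epsilon$ and $\kappa$ cannot be allowed to grow polynomially.

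**Index Terms:** Mechanism Design, Machine Unlearning, Convex Network Flow

## I. Introduction

When a shared resource is supplied by self-interested agents, the VCG mechanism [1] makes truthful reporting optimal. Each payment depends on the best allocation that excludes its recipient. Nisan and Ronen [2] asked whether all payments can be computed faster than by solving each of these problems separately.

Positive answers are known for particular linear problems, such as undirected shortest paths [3] and assignment [4]. For nonlinear convex costs, which model congestion and diminishing returns, recent mechanisms still run one additional optimization per agent [5], [6].

Decentralized unlearning studies the same counterfactual for another purpose. Wu et al. [7] remove a client by applying a Newton correction at the current optimum, and they bound the remaining error by the square of the displacement. They also use a cheap surrogate for the Hessian and describe the spread of influence by a stochastic matrix. Carrying this approach over to payments raises three difficulties.

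**(1) Departures are not small.** If one of two parallel links leaves, the other may absorb all its traffic, however large the network is. A single correction can then be wrong by a constant factor.

**(2) Corrections are dense.** Writing down one correction for every agent already takes quadratic time.

**(3) Errors affect incentives.** Each agent needs a one-sided guarantee relative to its own surplus.

**Our Contributions.**

- For arbitrary linear constraints and costs with Lipschitz Hessians, we approximate all payments with a number of linear solves that grows only polylogarithmically with $N$ (Theorem 1).
- For flows on arbitrary bridgeless graphs, we obtain nearly linear time assuming only that each cost has a bounded curvature ratio (Theorem 2).
- We prove that almost-linear time for $\epsilon=m^{-\Omega(1)}$ or $\kappa=m^{\Omega(1)}$ would give almost-linear time for all-edges triangle detection on graphs of polynomial degree (Theorem 3). For fixed $\kappa$, our algorithm is almost linear when $\epsilon=m^{-o(1/\log\log m)}$.

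## II. Related Work

**Payment computation.** The algorithms of [3], [4] depend on the combinatorial structure of their problems. Single-call mechanisms [10], [11] are far more general. However, they perturb the allocation, and their payments are correct only in expectation.

**Removal by Newton steps.** Newton-based deletion was developed by Guo et al. [8] and Sekhari et al. [9], and adapted to networks in [7]. We use this idea but none of the theorems of [7]. Guarantees for the related leave-one-out approximations assume that each removal has little influence or that the data are random [12], [13].

**Edge sensitivities.** For quadratic flow costs, payments are determined by electrical flows and can be estimated with the sketch of Spielman and Srivastava [14]. See also [15]. This is the closest earlier result, and it relies on linearity. Rebeschini and Tatikonda [17] treat nonlinear perturbations locally, with bounds that depend on a spectral gap.

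**Techniques.** Our iteration is Peaceman–Rachford splitting [18]. Heavy-hitter sketches of Newton directions appear in interior point methods [19]. For flows we use electrical localization [20], which Li and Schild [21] combined with $\ell_1$ sketches. We also use entrywise matrix sampling [22], multilevel Picard iteration [23] and precision sampling [24].

## III. Problem Formulation

### A. Convex Allocation

Agent $j\in[N]$ controls a block $x_j$ of at most $b$ real variables, and there are $m$ variables in total. Its cost $c_j$ is convex and differentiable, with $c_j(0)=0$. Let $x^*$ attain
$$\mathrm{OPT}=\min\Big\{\sum_j c_j(x_j): Ax=d\Big\}.\tag{1}$$
Let $\mathrm{OPT}_{-i}$ be the optimum under the extra constraint $x_i=0$, which we assume is feasible. VCG pays agent $i$ the amount $c_i(x_i^*)+D_i$, where
$$D_i=\mathrm{OPT}_{-i}-\mathrm{OPT}$$
is its *surplus*. We study two separate settings.

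**Assumption 1 (arbitrary constraints).** Each $c_j$ is $\lambda$-strongly convex and $\mu$-smooth, and its Hessian is $M$-Lipschitz. A bound $\bar D\ge\max_iD_i$ is known. We write $\kappa=\mu/\lambda$ and $\Lambda=1+M^2\bar D/\lambda^3$.

**Assumption 2 (flows).** $A$ is the incidence matrix of a bridgeless multigraph, and each agent is one edge. For known numbers $r_e>0$, the cost $c_e:\mathbb R\to\mathbb R$ is $(r_e/\sqrt\kappa)$-strongly convex and $(\sqrt\kappa\,r_e)$-smooth. We write $W=\max_e r_e/\min_e r_e$.

The allocation $x^*$ is part of the input. We count real arithmetic operations and oracle calls for the value, derivatives and proximal map of a single rescaled cost. "With high probability" means with probability at least $1-m^{-c}$, for any chosen constant $c$. Norms are Euclidean or spectral. Absolute values and inequalities of vectors and matrices are entrywise, and $\mathbf 1_i$ is a coordinate vector.

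### B. Certified Payments

**Definition 1.** The payments $c_i(x_i^*)+\hat D_i$ are *$\epsilon$-certified* if $(1-\epsilon)D_i\le\hat D_i\le D_i$ for every $i$.

**Lemma 1.** Fix the reports of the other agents, and suppose that payments are $\epsilon$-certified for the reported costs. Then agent $i$ earns at least $(1-\epsilon)D_i\ge0$ by reporting truthfully, and at most $D_i$ by any report.

*Proof.* The first claim is the definition. A report leading to the allocation $\tilde x$ earns at most its exact VCG utility. This utility is $\mathrm{OPT}_{-i}-\sum_jc_j(\tilde x_j)\le D_i$. ∎

## IV. Certified Payment Framework

### A. Newton-Style Correction

Under Assumption 1, set $H_j=\nabla^2c_j(x_j^*)$ and $k=\kappa$. Under Assumption 2, use the surrogate curvature $H_j=r_j$ and set $k=\sqrt\kappa$. Define
$$\varphi_j(w)=c_j(x_j^*+H_j^{-1/2}w)-c_j(x_j^*)-\langle\nabla c_j(x_j^*),H_j^{-1/2}w\rangle,\qquad \Phi(w)=\sum_j\varphi_j(w_j).$$
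Each $\varphi_j$ is $(1/k)$-strongly convex and $k$-smooth, with minimum $\varphi_j(0)=0$. Under Assumption 1 we also have
$$\|\nabla^2\varphi_j(w)-I\|\le\tilde M\|w\|,\qquad\tilde M=M\lambda^{-3/2}.\tag{2}$$

Let $H=\mathrm{diag}(H_j)$, and let $P$ be the orthogonal projector onto $U=\ker(AH^{-1/2})$. A *Newton solve* is one multiplication by $P$. It amounts to one linear system in $AH^{-1}A^\top$, that is, one instance of (1) with quadratic costs.

The cost gradient at $x^*$ is orthogonal to $\ker A$. With $\theta_i=-H_i^{1/2}x_i^*$, this gives
$$D_i=\min_{w\in\mathcal A_i}\Phi(w),\qquad\mathcal A_i=\{w\in U:w_i=\theta_i\}.\tag{3}$$
The Newton correction for the departure of $i$ is the point of $\mathcal A_i$ of least norm. Its norm $\alpha_i$ satisfies $\alpha_i^2\le2kD_i$.

### B. Correcting the Residual

Let $\mathrm{prox}_j(u)$ be the solution $w$ of $w+\nabla\varphi_j(w)=u$. Define the *residual*
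$$\mathcal R_j(u)=w-\nabla\varphi_j(w)=2\,\mathrm{prox}_j(u)-u.$$
It vanishes when the quadratic model is exact. Without subscripts, both maps act blockwise.

**Lemma 2.** The maps $\mathrm{prox}$ and $I-\mathrm{prox}$ are $1$-Lipschitz, and $\mathcal R$ is $(1-1/k)$-Lipschitz. All three fix $0$.

*Proof.* Write $\nabla\varphi_j(w)-\nabla\varphi_j(w')=G(w-w')$, where $G$ is the averaged Hessian or, for scalar costs, the difference quotient. It is symmetric with spectrum in $[1/k,k]$. The three maps multiply $u-u'$ by $(I+G)^{-1}$, $G(I+G)^{-1}$ and $(I-G)(I+G)^{-1}$. The last has norm at most $(k-1)/(k+1)\le1-1/k$. ∎

We use two standard tools.

**Fact 1 (heavy hitters [25], [26]).** There is an efficiently generated random matrix $S$ with $q\,\mathrm{polylog}(n/\delta)$ rows and the following property. For each fixed $v\in\mathbb R^n$, with probability $1-\delta$, a decoder running in time $q\,\mathrm{polylog}(n/\delta)$ maps $Sv$ to an $O(q)$-sparse $\hat v$ with $\|\hat v-v\|_\infty\le\|v_{-q}\|/\sqrt q$. Here $v_{-q}$ is $v$ with its $q$ largest entries in magnitude removed.

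**Fact 2 (embeddings [27], [28]).** Fix an $r$-dimensional subspace. With probability $1-\delta$, a scaled Gaussian matrix $\Gamma$ with $O((r+\log(1/\delta))/\eta^2)$ rows satisfies $|\langle\Gamma v,\Gamma v'\rangle-\langle v,v'\rangle|\le\eta\|v\|\|v'\|$ on that subspace. With the same probability, $O(\log(1/\delta))$ Cauchy projections of a fixed vector determine its $\ell_1$ norm within a factor $\sqrt2$.

Put $\psi_j(u)=\varphi_j(\mathrm{prox}_j u)-\|u\|^2/8$.

---

**Algorithm 1: Certified payments under Assumption 1**

Set $\eta=\epsilon/(800k^4)$, $T=\lceil k\ln(1/\eta)\rceil$, $B=1+\lceil72k^3\tilde M^2\bar D/\eta^2\rceil$ and $q=\lceil bB/\eta^2\rceil$.

*Shared phase.* Independently draw $S_1,\dots,S_T$ from Fact 1 and $\Gamma_1,\dots,\Gamma_{T+1}$ from Fact 2 with $r=b+1$. Compute every $S_tP$ and $\Gamma_tP$.

*For each agent $i$*, set $s_0=0$ and repeat for $t=1,\dots,T$:

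1. Find $y_t$ minimizing $\frac12\|\Gamma_tP(s_{t-1}+y)\|^2-\langle\theta_i,y\rangle$ over $y$ supported on block $i$.
2. Define $u_t=2P(s_{t-1}+y_t)-s_{t-1}$ implicitly. Compute $S_tu_t$ from the stored columns and decode it.
3. Keep the $B$ decoded blocks of largest norm (all blocks if $N\le B$). Call the result $\bar u_t$ and set $s_t=\mathcal R(\bar u_t)$.

Return $\hat D_i=\tilde D_i/(1+\epsilon/2)$, where $\tilde D_i=\|\Gamma_{T+1}u_T\|^2/8+\sum_j\psi_j((\bar u_T)_j)$.

---

### C. Comparison to Previous Work

**1. Accuracy.** The corrections in [7]–[9] leave a residual, which is then masked by noise. Algorithm 1 locates the residual and corrects it, so its relative error does not require a departure to be small.

**2. Efficiency.** The shared solves have random right-hand sides that do not depend on the departing agent. For nonlinear flow costs on general graphs, the best earlier bound known to us is $m^{2+o(1)}$, obtained by re-solving for each edge [16].

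## V. Theoretical Results

### A. Arbitrary Constraints and Lipschitz Hessians

We first bound the residual and the error of Step 1.

**Lemma 3.** Under Assumption 1,
$$\|\mathcal R_j(u)\|\le\tfrac{\tilde M}2\|u\|^2,\qquad|\psi_j(u)|\le\tfrac{\tilde M}2\|u\|^3.$$
Moreover, $\|\nabla(\varphi_j\circ\mathrm{prox}_j)(u)\|\le\|u\|$ and $\|\nabla\psi_j(u)\|\le2\|u\|$.

*Proof.* Let $w=\mathrm{prox}_ju$, so that $\|w\|\le\|u\|$. Integrating (2) gives the first bound and $|\varphi_j(w)-\|w\|^2/2|\le\tilde M\|u\|^3/6$. Since $w-u/2=\mathcal R_j(u)/2$, we have $|\|w\|^2/2-\|u\|^2/8|\le3\tilde M\|u\|^3/16$. Adding these proves the second bound. The gradient bounds follow from Lemma 2 and $\nabla\varphi_j(w)=u-w$. ∎

**Lemma 4.** Fix $s$, and let $w$ be its projection onto $\mathcal A_i$. Let $V=\{Pz:z\text{ supported on block }i\}$. Suppose $\Gamma$ satisfies Fact 2 on $V+\mathrm{span}(Ps)$ with $\eta\le1/2$. Then Step 1 has a minimizer $y$, and $\|P(s+y)-w\|\le2\eta\|w\|$.

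*Proof.* For $z$ supported on block $i$ we have $\langle\theta_i,z\rangle=\langle w,Pz\rangle$. If $\Gamma Pz=0$, then $Pz=0$ and this linear term vanishes. Hence a minimizer exists.

Put $\hat w=P(s+y)$. The normal equations say that $\langle\Gamma\hat w,\Gamma v\rangle=\langle w,v\rangle$ for all $v\in V$. The vector $w-Ps$ lies in $U$ and is orthogonal to $U\cap V^\perp$, the direction space of $\mathcal A_i$. It therefore lies in $V$, and so does $v=\hat w-w$. Thus
$$\|v\|^2=\langle\hat w,v\rangle-\langle\Gamma\hat w,\Gamma v\rangle\le\eta(\|w\|+\|v\|)\|v\|.$$
Rearranging gives the claim. ∎

**Theorem 1.** Let $\epsilon\in(0,1/2]$. Under Assumption 1, Algorithm 1 returns $\epsilon$-certified payments with high probability. It uses
$$b\,\Lambda\,\epsilon^{-4}\,(\kappa\log(m/\epsilon))^{O(1)}$$
Newton solves and $m\cdot\mathrm{poly}(b,\kappa,\Lambda,1/\epsilon,\log m)$ further operations.

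*Proof.* Each sketch is independent of the vector or subspace to which it is applied. By a union bound, all uses of Facts 1 and 2 succeed. Fix $i$ and write $\alpha=\alpha_i$.

*Fixed point.* Let $\mathrm{Ref}$ be reflection in $\mathcal A_i$. It is an isometry with $\|\mathrm{Ref}(0)\|=2\alpha$. Let $w^*$ attain (3), and put $u^*=w^*+\nabla\Phi(w^*)$. Since $\nabla\Phi(w^*)$ is normal to $\mathcal A_i$, we have $u^*=\mathrm{Ref}(\mathcal R(u^*))$. Lemma 2 then gives $\|u^*\|\le2k\alpha$. Also $D_i=\Phi(\mathrm{prox}\,u^*)$.

*Sparsity of the residual.* Suppose that $u=u_t$ satisfies $\|u\|\le4k\alpha$. Every decoded block has error at most $\eta\|u\|/\sqrt B$. The kept blocks therefore have total error at most $\eta\|u\|$.

If any block is dropped, some kept block has true norm at most $\|u\|/\sqrt B$. So every dropped block has true norm at most $3\|u\|/\sqrt B$. Using $\alpha^2\le2k\bar D$ and the choice of $B$,
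$$\tfrac{\tilde M}2\|u_j\|\le\frac{6\tilde Mk\alpha}{\sqrt B}\le\eta\qquad\text{for every dropped }j.\tag{4}$$
Lemmas 2 and 3 now give $\|s_t-\mathcal R(u_t)\|\le2\eta\|u_t\|\le8k\eta\alpha$ and $\|s_t\|\le5k\alpha$.

*Convergence.* Set $u_0=0$ and $e_t=\|u_t-u^*\|$. Suppose $e_t\le2k\alpha$, which holds for $t=0$. Then the preceding bounds apply, and the projection of $s_t$ onto $\mathcal A_i$ has norm at most $6k\alpha$. Lemma 4 gives $\|u_{t+1}-\mathrm{Ref}(s_t)\|\le24k\eta\alpha$. Hence
$$e_{t+1}\le(1-1/k)e_t+32k\eta\alpha.$$
Since $\eta\le1/(16k)$, the bound $e_t\le2k\alpha$ persists. Summing the recursion gives $e_T\le34k^2\eta\alpha$.

*Output.* We have $\Phi(\mathrm{prox}\,u)=\|u\|^2/8+\sum_j\psi_j(u_j)$. Lemma 3 and (4) bound the four sources of error as follows.

| Source | Error at most |
|---|---|
| Replacing $u^*$ by $u_T$ | $136k^3\eta\alpha^2$ |
| Estimating $\lVert u_T\rVert^2/8$ | $2k^2\eta\alpha^2$ |
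| Dropped blocks | $16k^2\eta\alpha^2$ |
| Decoding the kept blocks | $40k^2\eta\alpha^2$ |

Their sum is at most $400k^4\eta D_i=\epsilon D_i/2$. Thus $(1-\epsilon)D_i\le\hat D_i\le D_i$.

Each sketch row costs one Newton solve. Each step for an agent combines at most $b(B+1)$ stored columns and solves a system of size at most $b$. The stated costs follow. ∎

**Remark 1 (logarithmic costs).** The proof uses the costs only through $k$ and $\tilde M$. Coordinate $j$ of every minimizer in (3) lies in $\{\varphi_j\le\bar D\}$. A scalar cost can therefore be continued quadratically outside any interval containing this set, without changing any $D_i$.

For a logarithmic utility or capacity barrier $c_j(x)=-\ln(1\pm x/C_j)$, we get $\varphi_j=z-1-\ln z$ with $z=1\pm w$. The interval $e^{-1-\bar D}\le z\le2\bar D+2$ suffices. Theorem 1 then applies with $k,\tilde M\le e^{O(1+\bar D)}$, however close $x^*$ is to the capacities.

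### B. Flows without Hessian Regularity

Under Assumption 2 the residual can be of first order and spread over the whole graph. We instead sample the way in which influence propagates. This needs two more facts.

**Fact 3 (localization [20, Theorem 1.5]).** For every weighted graph, $\|\,|I-P|\,\|=O(\log^2m)$.

**Fact 4 (Laplacian solvers [29]).** With high probability, one can construct a symmetric linear operator $P'$ with $\|P'-P\|\le\delta_0$. The construction and each application take time $m\,\mathrm{polylog}(mW/\delta_0)$.

Take $\delta_0\le1/m$, and put $J=2P-I$ and $J'=2P'-I$. The matrix $J$ is orthogonal. Since $\|\,|P'-P|\,\|\le\sqrt m\,\delta_0$, we can fix $L=O(\log^2m)$ with $L\ge\max\{1,4\|\,|J'|\,\|\}$. For a random vector $v$, write $\|v\|_{\mathbb E}=(\mathbb E\|v\|^2)^{1/2}$.

**Lemma 5 (influence weights).** With high probability, $O(\log^2m)$ products with $J'$ yield a vector $h>0$ with $|J'|h\le Lh$.

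*Proof.* Let $h^{(0)}$ be the all-ones vector. The entries of $|J'|h^{(t)}$ are the $\ell_1$ norms of the rows of $J'\mathrm{diag}(h^{(t)})$. Cauchy projections therefore give $h^{(t+1)}$ with
$$|J'|h^{(t)}\le Lh^{(t+1)}\le2|J'|h^{(t)}.$$
Then $\|h^{(t)}\|\le2^{-t}\sqrt m$, so $h^{(t_0)}\le h^{(0)}$ for $t_0=\lceil\log_2m\rceil$. Take $h=\sum_{t<t_0}h^{(t)}$. ∎

We condition on such $P'$ and $h$. The matrix $Q_{ef}=|J'_{ef}|h_f/(Lh_e)$ is substochastic, and it takes the role of a mixing matrix.

**Lemma 6 (sparse surrogate).** Let $4\delta_0\le\eta\le1$ and $0<\delta<1/2$. There is a random matrix $X$ such that, for every fixed $s$,
$$\|(X-J)s\|_{\mathbb E}\le\eta\|s\|,\qquad\|\,|X||s|\,\|_{\mathbb E}\le3L\|s\|.$$
With probability $1-\delta$, it has $O(L^2\eta^{-2}\log\frac m{\eta\delta})$ nonzeros per row and is computed in time $m\,\mathrm{poly}(L/\eta,\log\frac{mW}{\delta\delta_0})$.

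*Proof.* Put $\gamma=\eta/(12L)$. The matrix $X$ is the average of $n_0=\lceil96L^2/\eta^2\rceil$ independent copies of a matrix $Y$, built as follows.

*Construction.* Draw independent uniform $\xi_f\in(0,1)$, and set $z_{ef}=\mathrm{sgn}(J'_{ef})Q_{ef}/\xi_f$. We have $\mathbb E\min(1,z_{ef}^2)\le2Q_{ef}$. By a Chernoff bound, with probability $1-\delta/2$,
$$\sum_f\min(1,z_{ef}^2)\le\ell=O\big(\log\tfrac m{\eta\delta}\big)$$
in every row of every copy. Fact 1 with $q=\lceil\ell/\gamma^2\rceil$ then recovers every row with entrywise error at most $\gamma$, except with probability $\delta/2$.

Up to known scalars, the sketches of the rows are the columns of $S\,\mathrm{diag}(h_f/\xi_f)J'$. They cost one product with $J'$ per row of $S$.

Let $\hat z_{ef}$ be the decoded value clipped to $[z_{ef}-\gamma,z_{ef}+\gamma]$. The clipping is used only in the analysis, since it changes nothing when decoding succeeds. Set
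$$Y_{ef}=\frac{Lh_e}{h_f}\,\mathrm{sgn}(\hat z_{ef})\,\mathbb 1\{|\hat z_{ef}|\ge1\}.$$
A nonzero entry requires $|z_{ef}|\ge1/2$. On the event above, each row therefore has at most $4\ell$ nonzeros.

*Bias.* With $z$ in place of $\hat z$, the mean of $Y_{ef}$ would be exactly $J'_{ef}$. The two versions differ only when $\big||z_{ef}|-1\big|\le\gamma$, which has probability at most $3\gamma Q_{ef}$. Hence $|\mathbb EY-J'|\le3\gamma|J'|$ and $\|\mathbb EY-J'\|\le3\gamma L$.

*Second moment.* We have $|Y_{ef}|\le(Lh_e/h_f)\mathbb 1\{\xi_f\le2Q_{ef}\}$, and these indicators are independent within a row. By the symmetry of $J'$,
$$\mathbb E\|\,|Y||s|\,\|^2\le4\|\,|J'||s|\,\|^2+2L\sum_f\frac{s_f^2}{h_f}\sum_e|J'_{ef}|h_e\le6L^2\|s\|^2.$$
Convexity gives the second claimed inequality. Finally,
$$\mathbb E\|(X-J')s\|^2\le(9\gamma^2L^2+6L^2/n_0)\|s\|^2\le\eta^2\|s\|^2/4.$$
Together with $\|J'-J\|\le\eta/2$, this gives the first. ∎

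For $a\in\mathbb R^m$, let $u(a)$ be the unique solution of
$$u=2a+J\mathcal R(u).\tag{5}$$
By Lemma 2, the map $a\mapsto u(a)$ is $2k$-Lipschitz and fixes $0$.

**Lemma 7 (local evaluation).** For each $T\ge1$, there are a random map $u_T(\cdot)$ and a random matrix $Z\ge0$ with the following properties.

1. For fixed $a$, $\|u_T(a)-u(a)\|_{\mathbb E}\le2ke^{-T/(2k)}\|a\|$.
2. For all $a,a'$, $|u_T(a)-u_T(a')|\le Z|a-a'|$. For fixed $a$, $\|Z|a|\|_{\mathbb E}\le(7L)^T\|a\|$.
3. With probability $0.99$, each row of $Z$ has at most $K_0=(kT\log m)^{O(T)}$ nonzeros, and each coordinate of $u_T(a)$ can be evaluated in $O(K_0)$ operations.

*Proof.* For $1\le l<t\le T$, draw independent matrices $X_{t,l}$ from Lemma 6. Use accuracy $\eta_{t-l}=4^{-(t-l)}/(4k)$ and $\delta=1/(100T^2)$, with $\delta_0\le\eta_T/4$. Define $u_0=0$, $s_l=\mathcal R(u_l)$ and
$$u_t=2a+\sum_{l=1}^{t-1}X_{t,l}(s_l-s_{l-1}).$$
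Write $u=u(a)$. Telescoping gives
$$u_t-u=J(s_{t-1}-\mathcal R(u))+\sum_{l=1}^{t-1}(X_{t,l}-J)(s_l-s_{l-1}).$$
Each $X_{t,l}$ is independent of the vector it multiplies. Hence $e_t=\|u_t-u\|_{\mathbb E}$ satisfies
$$e_t\le(1-1/k)e_{t-1}+\sum_{l=1}^{t-1}\eta_{t-l}(e_l+e_{l-1}).$$
Put $\omega=1-1/(2k)\ge1/2$. If $e_l\le\omega^l\|u\|$ for all $l<t$, the sum is at most
$$2\omega^{t-1}\|u\|\sum_{j\ge1}2^j\eta_j=\omega^{t-1}\|u\|/(2k).$$
So $e_t\le\omega^t\|u\|$, which proves the first claim.

Next define $Z_0=0$ and $Z_t=2I+\sum_{l=1}^{t-1}|X_{t,l}|(Z_l+Z_{l-1})$, and let $Z=Z_T$. The entrywise bound follows by induction. Lemma 6 gives
$$\|Z_t|a|\|_{\mathbb E}\le2\|a\|+6L\sum_{l<t}\|Z_l|a|\|_{\mathbb E},$$
so $\|Z_t|a|\|_{\mathbb E}\le2(1+6L)^{t-1}\|a\|\le(7L)^t\|a\|$.

Finally, with probability $0.99$, every $X_{t,l}$ has at most $16^{t-l}\Delta_0$ nonzeros per row, where $\Delta_0=\mathrm{poly}(k,T,\log m)$. The recursion tree of one coordinate of $u_t$ has size
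$$n_t\le1+\sum_{j=1}^{t-1}16^j\Delta_0(n_{t-j}+n_{t-j-1}).$$
Induction gives $n_t\le(128\Delta_0)^t$. This also bounds the number of nonzeros in a row of $Z_t$. ∎

Let $\rho_e:\mathbb R\to[0,\infty)$ be $1$-Lipschitz functions with $\rho_e(0)=0$, and put $F(a)=\|\rho(u(a))\|$. Then $F$ is $2k$-Lipschitz and $F(0)=0$.

**Lemma 8 (sketch).** Let $0<\beta\le1/2$ and $T=\lceil2k\ln(740k^3/\beta)\rceil$. There is a random linear sketch with $K=(kT\log m)^{O(T)}$ rows from which, for each fixed $a$, one can estimate $F(a)^2$ within $\beta\|a\|^2$ with probability $0.9$. Decoding takes time $K$. Construction takes time $mK\,\mathrm{polylog}(W/\delta_0)$.

*Proof.* Put $\gamma=\beta/(370k^2)$ and $y_e=\rho_e(u_T(a)_e)$. By Lemma 7 and Markov's inequality, with probability $0.98$,
$$\big|\|y\|-F(a)\big|\le10\gamma\|a\|,\qquad\|Z|a|\|\le10(7L)^T\|a\|.$$
In particular, $\|y\|\le3k\|a\|$ and $|\|y\|^2-F(a)^2|\le50k\gamma\|a\|^2$. Condition on this event and on part 3 of Lemma 7.

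With probability $0.99$, a Gaussian sketch gives a number $\tau\in[4k\|a\|,8k\|a\|]$. If $\tau=0$, return $0$. Otherwise use $n_1=\lceil200/\gamma^2\rceil$ independent copies of the following sketch.

*Sampling neighborhoods.* Draw independent uniform $\xi_e\in(0,1)$. Let $v_{ef}=Z_{ef}a_f/\sqrt{\xi_e}$, indexed by the nonzeros of $Z$. This vector is linear in $a$.

With probability $0.99$, every $\xi_e$ in every copy is at least $1/(100mn_1)$. The integral of $1/\xi$ above this cutoff is $\ln(100mn_1)$, and $\sum_{e,f}Z_{ef}^2a_f^2\le\|Z|a|\|^2$. By Markov's inequality, with probability $0.98$ all copies satisfy
$$\|v\|^2\le C_1\|a\|^2,\qquad C_1=10^4n_1(7L)^{2T}\ln(100mn_1).$$
Apply Fact 1 with $q=\lceil C_1K_0^2/\gamma^2\rceil$. With probability $0.99$, it gives $\|\hat v-v\|_\infty\le\gamma\|a\|/K_0$ in all copies.

*Decoding.* Define $\hat y_e$ by evaluating $\rho_e(u_T(\cdot)_e)$ on the inputs $\sqrt{\xi_e}\,\hat v_{ef}/Z_{ef}$, for $f$ with $Z_{ef}>0$. By part 2 of Lemma 7, no other input matters, and
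$$|\hat y_e-y_e|\le\sqrt{\xi_e}\sum_f|\hat v_{ef}-v_{ef}|\le\gamma\tau\sqrt{\xi_e}.$$
Only $O(q)$ edges need evaluation, since all others have $\hat y_e=0$.

Count the edges with $\hat y_e\ge\tau\sqrt{\xi_e}$. This count lies between the two counts
$$\#\{e:y_e\ge(1\pm\gamma)\tau\sqrt{\xi_e}\}.$$
These are sums of independent indicators. Their means are $\|y\|^2/((1\pm\gamma)\tau)^2\le1$, which are within $4\gamma$ of $\|y\|^2/\tau^2$. Their variances are at most $1$.

By Chebyshev's inequality, with probability $0.99$ both averages over the copies are within $\gamma$ of their means. Return $\tau^2$ times the average count. The error is at most
$$5\gamma\tau^2+50k\gamma\|a\|^2\le\beta\|a\|^2.$$
The failure probabilities sum to less than $0.1$. Since $1/\gamma\le e^T$, all sizes are $(kT\log m)^{O(T)}$. ∎

**Theorem 2.** Let $\epsilon\in[1/m,1/2]$. Under Assumption 2, $\epsilon$-certified payments for all edges can be computed with high probability in time
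$$m\,(\kappa\log m)^{O(\sqrt\kappa\log(\kappa/\epsilon))}\,\mathrm{polylog}(mW).$$

*Proof.* Fix an edge $i$ with $\theta_i\ne0$, since otherwise $D_i=0$. Let $p=P_{ii}=\|P\mathbf 1_i\|^2$. A unit circulation on a cycle through $i$ shows that $p\ge1/(mW)$. Also $\theta_i^2/p=\alpha_i^2\le2kD_i$.

*Duality.* Introducing a multiplier for the constraint $w_i=\theta_i$ in (3) gives
$$D_i=\max_{\pi\in\mathbb R}\big(\pi\theta_i-g(\pi)\big),\qquad g(\pi)=\max_{w\in U}\big(\langle\pi P\mathbf 1_i,w\rangle-\Phi(w)\big).\tag{6}$$
The function $g$ is convex and $kp$-smooth, and $\pi^2p/(2k)\le g(\pi)\le k\pi^2p/2$.

Let $a=\pi P\mathbf 1_i$, which is a multiple of the Newton correction. The maximizer $w$ defining $g(\pi)$ satisfies $P\nabla\Phi(w)=a$. Therefore
$$J(w-\nabla\Phi(w))=w+\nabla\Phi(w)-2a,$$
so $w+\nabla\Phi(w)$ solves (5). Writing $\varphi_e^*$ for the convex conjugate,
$$g(\pi)=\langle\nabla\Phi(w),w\rangle-\Phi(w)=\sum_e\varphi_e^*(\varphi_e'(w_e))=kF(a)^2,$$
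where $\rho_e(u)=(\varphi_e^*(u-\mathrm{prox}_eu)/k)^{1/2}$.

The function $\varphi_e^*$ is nonnegative and $k$-smooth, so its square root is $\sqrt{k/2}$-Lipschitz. Hence $\rho_e$ is $1$-Lipschitz, and $\rho_e(0)=0$. It can be evaluated with $O(1)$ oracle calls, and it does not depend on $i$.

*Estimating $g$.* Put $\zeta=\epsilon/(37k^4)$ and $\beta=\zeta/(30k^2)$. Require also $\delta_0\le\beta/(12k^2\sqrt{mW})$. Build $O(\log(mk/\zeta))$ independent sketches from Lemma 8, and multiply each sketch matrix by $P'$. Then $\pi$ times column $i$ is the sketch of $a'=\pi P'\mathbf 1_i$.

We have $\|a'-a\|\le\beta\|a\|/(12k^2)$, so $|F(a')^2-F(a)^2|\le\beta\|a\|^2$. With high probability, $k$ times the median estimate is therefore within
$$5k\beta\|a\|^2\le\zeta g(\pi)/3$$
of $g(\pi)$. Dividing by $1-\zeta/3$ gives $\hat g(\pi)\in[g(\pi),(1+\zeta)g(\pi)]$. A shared Gaussian sketch of $P'$ also gives $\hat p\in[p/2,p]$ for every edge.

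*Searching over $\pi$.* Let $\hat D_i$ be the maximum of $\pi\theta_i-\hat g(\pi)$ over the grid
$$\pi=l\zeta\theta_i/\hat p,\qquad l\in\mathbb Z,\quad|l|\le\lceil2k/\zeta\rceil.$$
The grid is independent of the sketches for $g$, so a union bound covers all queries. Since $\hat g\ge g$, we have $\hat D_i\le D_i$.

The maximizer in (6) has absolute value at most $2k|\theta_i|/p$. Some grid point is within $\zeta|\theta_i|/p$ of it. By smoothness, moving to that point loses at most $k^2\zeta^2D_i$.

Every grid point satisfies $|\pi|\le6k|\theta_i|/p$, and hence $g(\pi)\le36k^4D_i$. The total loss is therefore at most $37k^4\zeta D_i=\epsilon D_i$.

Finally, $k=\sqrt\kappa$ and $T=O(\sqrt\kappa\log(\kappa/\epsilon))$, and $\log(1/\delta_0)=O(T+\log(mW))$ suffices. Lemma 8 gives the running time. ∎

### C. Limits on Accuracy and Curvature

All-edges triangle detection asks, for each edge of a simple graph, whether it lies in a triangle. Part (a) below follows the power-series idea of [15].

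**Theorem 3.** All-edges triangle detection on a graph with $m$ edges and maximum degree $\Delta$ reduces in $O(m)$ operations to computing $\epsilon$-certified payments on one flow instance with $O(m)$ edges. The instance can be chosen with either

- (a) $\kappa=1$ and $\epsilon=10^{-4}\Delta^{-6}$, or
- (b) $\kappa\le10\Delta^4$ and $\epsilon=1/10$.

*Proof.* Discard isolated vertices. In both parts, take the demands induced by sending one unit along every edge. Each cost will be minimized at $1$, so this flow is optimal.

(a) Let $G$ be the adjacency matrix, and put $s=10\Delta^2$. Join every vertex $v$ to a new vertex $0$ by two edges, each of conductance $(s-\deg v)/2$. Original edges have conductance $1$. Let $r_e\le1$ be the resistances, and set $c_e(x)=r_e((x-1)^2-1)/2$.

Then $D_e=r_e/(2P_{ee})$, and the effective resistance across $e$ is $R_e=r_e(1-P_{ee})$. Certified payments therefore determine every $R_e$ within $2\epsilon$.

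The Laplacian grounded at $0$ is $sI-G$. For an original edge $uv$, the $uv$ entry of its inverse equals $(R_{u0}+R_{v0}-R_{uv})/2$, so we know it within $3\epsilon$. On the other hand,
$$s^3\big((sI-G)^{-1}\big)_{uv}=s+(G^2)_{uv}+\sum_{j\ge3}\frac{(G^j)_{uv}}{s^{j-2}}.$$
Since $(G^j)_{uv}\le\Delta^{j-1}$, the last sum is at most $1/9$. Also $3\epsilon s^3=0.3$. Rounding recovers $(G^2)_{uv}$, the number of triangles through $uv$.

(b) Delete all bridges, which lie in no triangle. Put $\sigma=1/(3\Delta^2)$ and
$$\chi(z)=\frac{\sigma z^2}2+\begin{cases}z^2/(2\sigma),&|z|\le\sigma,\\|z|-\sigma/2,&|z|>\sigma.\end{cases}$$
Then $\chi(\pm1)=1$ and $\chi(z)\ge|z|-\sigma/2$. The curvature ratio is $1+9\Delta^4$. Set $c_e(x)=\chi(x-1)-1$.

If $e=uv$ lies in a triangle, rerouting around that triangle gives $D_e\le3$. Otherwise $u$ and $v$ are at distance at least three after $e$ is deleted. In that graph, consider the cuts around $u$, around the closed neighborhood of $u$, and around $v$. They are edge-disjoint, and each has at most $\Delta^2$ edges.

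The rerouted unit crosses all three cuts, and each contributes at least $1-\Delta^2\sigma/2=5/6$. Adding the contribution of $e$ gives $D_e\ge7/2$. Since $0.9\cdot3.5>3$, certified payments distinguish the two cases. ∎

**Remark 2.** Fix $c>0$. An $m^{1+o(1)}$-time payment algorithm for $\kappa=1$ and $\epsilon=m^{-c}$, or for $\kappa=m^c$ and $\epsilon=1/10$, would solve all-edges triangle detection in almost-linear time up to degree $m^{\Omega(1)}$.

By [30, Theorem 1.6], an $n$-vertex instance of degree $\sqrt n$ reduces in subquadratic time to instances of degree $O(n^\gamma)$ with $O(n^{2-\gamma})$ edges in total, for any fixed $\gamma\in(0,1/2)$. Such an algorithm would therefore solve it in time $n^{2-\Omega(1)}$. Both 3SUM and all-pairs shortest paths reduce to that problem [30]. Our lower bounds are conditional on its hardness.

## VI. Conclusion

For the two classes of convex allocation problems studied here, the question of Nisan and Ronen has a positive answer up to a factor $1-\epsilon$ in each surplus. Lipschitz Hessians make the residual of a Newton removal nearly sparse. On graphs, electrical localization takes the place of that regularity.

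Our results take the optimal allocation as input and give approximate rather than exact truthfulness. They do not cover general inequality constraints. We have not optimized the constants or run experiments. It remains open whether the overhead in Theorem 2 can be made polynomial in $\kappa$, $1/\epsilon$ and $\log m$.
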